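# AN EXACT FORMULA FOR THE WEAK LOWER EPI-LIMIT OF INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(f_n)_n$ be measurable integrands on $\Omega\times E$, with $E$ a separable Banach space, and let $f$ be their weak sequential lower epi-limit. E. Giner proved that, along Nagumo tight sequences converging in the Biting sense, the functionals $I_{f_n}$ are asymptotically bounded below by $I_{f^{**}}$, up to a defect of equi-integrability. We construct a convex integrand which gives a lower bound without tightness, and which majorizes $f^{**}$ when tightness holds. For an atomless measure, an extraction and two explicit concentration constants turn this bound into an exact formula for the infimum over tight sequences. No convexity, semicontinuity, growth or coercivity is assumed. The formula computes the weak sequential lower epi-limit on $L_p(\Omega,E)$, $1<p<\infty$, if and only if $E$ does not contain $\ell_1$. Finally, Giner's original inequality is proved under a condition strictly weaker than tightness, which is necessary and sufficient for a measurable form of that inequality.

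## 1 Introduction

The behaviour of a sequence of minimization problems is governed by the epi-limits, or $\Gamma$-limits, of the functionals. For integral functionals and weak topologies, one would like to read the lower epi-limit from the integrands. Let $(f_n)_n$ be measurable integrands on $\Omega\times E$, with $E$ a separable Banach space, and let $f$ be their pointwise weak sequential lower epi-limit. E. Giner [14, Theorem 6.3] proved that
$$\liminf_n I_{f_n}(x_n)\ \ge\ I_{f^{**}}(x)-\delta^+((-f_n(x_n))_n)\tag{1}$$
whenever $(x_n)_n$ is Nagumo tight, converges to $x$ in the Biting sense, and $(f_n^-(x_n))_n$ is eventually bounded in $L_1$.

This inequality continues the semicontinuity theorems and Fatou lemmas of Ioffe [15], Balder [2], Balder and Hess [3], and Castaing and his coauthors [8], [9]. Those results are one-sided, and for the weak topology of a nonreflexive space they assume some tightness. Exact limits are known under structural hypotheses. The closest result is that of Marcellini and Sbordone [16], who treat convex integrands on $\mathbb R^d$ with growth conditions through the weak limits of their conjugates. Artstein [1] treats multifunctions similarly; see also [5], [17], and [13] for relaxation. The recent duality theorem of Correa, Pérez-Aros and Santander [11] reaches nonreflexive spaces, but it concerns convex functions, under equicoercivity, for the norm and weak star topologies.

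The bound (1) can be strict even for a constant sequence on $\mathbb R^2$. It does not see oscillations in $\omega$, and it fails without tightness. Our purpose is to find the best conclusion under Giner's hypotheses and the best hypothesis for his conclusion.

Sections 2 and 3 recall the tools and introduce *gauges*. These are superlinear integrands $h$, and every Biting convergent sequence is bounded for one of them. Section 4 studies the affine integrands which minorize a sequence of integrands on average. Section 5 contains the main result, Theorem 5.2. It gives (1) without tightness, with $f^{**}$ replaced by an integrand $F$ such that $F\ge f^{**}$ in the tight case. It also shows that every subsequence has a further subsequence along which the best lower bound is exactly
$$J(x)+\kappa^+-\kappa^-.$$
Here $J(x)=I_F(x)$ whenever $J(x)<\infty$, and $\kappa^\pm$ are explicit constants. The equality requires an atomless measure and a gauge with weakly precompact sublevel sets, and it excludes the form $\infty-\infty$. It therefore covers the tight sequences in every separable space, and all sequences when $E$ does not contain $\ell_1$. Corollary 5.5 shows that this last condition is necessary for the formula on $L_p$. Section 6 gives a criterion for semicontinuity at a given point, and examples. Section 7 returns to (1) and replaces tightness by a strictly weaker condition.

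The use of weak limits of conjugates comes from [16]. Truncating, and adding a small multiple of an inf-compact integrand, come from [2] and [14]. Convexification by Lyapunov's theorem is classical, and the exhaustion argument in Proposition 4.2 is of the kind used in [22].

## 2 Preliminaries

Throughout, $(\Omega,\mathbb T,\mu)$ is a complete probability space and $E$ is a separable real Banach space with dual unit ball $B^*$. This covers the $\sigma$-finite case: if $\alpha>0$ has integral $1$, replacing $\mu$ by $\alpha\mu$ and each integrand $g$ by $g/\alpha$ changes neither the hypotheses nor the terms of (1). The letters $M,M'$ denote infinite subsets of $\mathbb N=\{1,2,\dots\}$.

An integrand $g:\Omega\times E\to\overline{\mathbb R}$ is *measurable* if it is $\mathbb T\otimes\mathcal B(E)$-measurable. We write $g(x)$ for $\omega\mapsto g(\omega,x(\omega))$, and $I_g(x)$ for its upper integral. A sum is $+\infty$ as soon as one term is. Inequalities between integrands hold for all $e$, outside a negligible set of $\omega$. Conjugates are taken in the second variable, for the duality between $E$ and $E^*$. The function $\iota_C$ is $0$ on $C$ and $+\infty$ elsewhere. For functions $\varphi_n$ on a Banach space,
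$$seq\,\sigma\text{-}li_e\,\varphi_n(z)=\inf\{\liminf_n\varphi_n(z_n):\ z_n\to z\text{ weakly}\}.$$

For $1\le p<\infty$, the dual of $L_p(\Omega,E)$ is the space $L_{p'}(\Omega,E^*_{\sigma^*})$ of weak star measurable functions with norm in $L_{p'}$ [13, Theorem 2.112]. Weakly convergent sequences in $L_1(\Omega,E)$ are uniformly integrable [12, p. 104]. If $\mu$ is atomless, Lyapunov's theorem gives, for $w\in L_1(\Omega,\mathbb R^d)$ and $0\le\theta\le1$, a set $A$ with $\int_Aw\,d\mu=\theta\int w\,d\mu$.

**Theorem 2.1** ([10, Theorems III.22 and III.23]). *Let $Y$ be a Polish space and $S\in\mathbb T\otimes\mathcal B(Y)$. The projection of $S$ on $\Omega$ is measurable. On this projection, $S$ has a sequence of measurable selections whose values are dense in each section.*

In particular, if $g$ is a measurable integrand, then $\inf_e g(\cdot,e)$ is measurable and approximate minimizers can be chosen measurably. The integrands $g^*$ (for the weak star Borel sets) and $g^{**}$ are measurable [14, Proposition 4.3].

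A subset of a Banach space is *weakly precompact* if each of its sequences has a weakly Cauchy subsequence. By Rosenthal's $\ell_1$ theorem, all bounded sets have this property exactly when the space contains no isomorphic copy of $\ell_1$.

**Theorem 2.2** (Bourgain [6, Theorem 8], Maurey and Pisier [18]; see [20, Theorem 2.11]). *Let $(y_n)_n$ be uniformly integrable in $L_1(\Omega,E)$. If $\{y_n(\omega):n\in\mathbb N\}$ is weakly precompact for almost every $\omega$, then $\{y_n:n\in\mathbb N\}$ is weakly precompact.*

**Theorem 2.3** (Rosenthal [21], Bourgain, Fremlin and Talagrand [7]). *Every point of the weak closure of a weakly precompact subset $S$ of a Banach space is the weak limit of a sequence in $S$.*

Indeed, Kaplansky's theorem reduces the statement to a separable space. Then $S$ is relatively compact among the functions of first Baire class on the dual ball [21], and that function space is angelic [7, Theorem 3F].

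## 3 Biting convergence and gauges

**Definition 3.1** (see [14]). A sequence $(x_n)_n$ converges to $x$ *in the Biting sense* if there is an increasing covering $(\Omega_j)_j$ of $\Omega$, up to a negligible set, such that $x_n\to x$ weakly in each $L_1(\Omega_j,E)$. It has the *boundedness property* with respect to $(f_n)_n$ if $(f_n^-(x_n))_n$ is eventually bounded in $L_1$. It is *Nagumo tight* if $\sup_nI_h(x_n)<\infty$ for a measurable $h\ge0$ such that all the sets $\{e:h(\omega,e)-\langle e^*,e\rangle\le s\}$ are weakly compact. Finally,
$$\delta^+((u_n)_n)=\sup_{(S_j)}\ \limsup_j\ \sup_{n\ge j}\int^*_{S_j}u_n\,d\mu,$$
where $(S_j)_j$ runs over the decreasing sequences of measurable sets with negligible intersection.

The Biting Lemma states that a bounded sequence in $L_1(\Omega,\mathbb R)$ has a subsequence converging in the Biting sense to an integrable function [14, Corollary 3.7].

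**Lemma 3.2.** *Let $(x_n)_{n\in M}$ converge to $x$ in the Biting sense and have the boundedness property. Set $u_n=f_n(x_n)$, and suppose that $\ell=\liminf_{n\in M}I_{f_n}(x_n)<\infty$. Then there are $M'\subset M$, $u\in L_1$ and an increasing covering $(\Omega_j)_j$ such that $(u_n)_{n\in M'}$ is bounded in $L_1$, $(x_n,u_n)_{n\in M'}$ converges weakly to $(x,u)$ on each $\Omega_j$, and*
$$\ell=\int u\,d\mu+\gamma,\qquad\gamma=\lim_j\lim_{n\in M'}\int_{\Omega_j^c}u_n\,d\mu.\tag{2}$$
*If $M=\mathbb N$, then $\gamma\ge-\delta^+((-u_n)_n)$.*

*Proof of Lemma 3.2.* Along a subsequence realizing $\ell$, the $u_n$ are eventually bounded in $L_1$. Apply the Biting Lemma and intersect the two coverings. Splitting $\int u_n\,d\mu$ over $\Omega_j$ and $\Omega_j^c$ gives (2). For the last assertion take $S_j=\Omega_j^c$. $\Box$

**Definition 3.3.** A *gauge* is a measurable integrand $h\ge0$ such that $h(\omega,e)/\|e\|\to\infty$ as $\|e\|\to\infty$, for every $\omega$. It is *compact* (respectively *precompact*) if all the sets $\{e:h(\omega,e)\le s\}$, $s\in\mathbb R$, are relatively weakly compact (respectively weakly precompact). A sequence is *$h$-bounded* if $\sup_nI_h(x_n)<\infty$.

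If $E$ does not contain $\ell_1$, every gauge is precompact. For any gauge, the functions $a_j=\sup_e(j\|e\|-h(\cdot,e))^+$ are finite and measurable.

**Proposition 3.4.** *A Biting convergent sequence is $h$-bounded for some gauge $h$. It is Nagumo tight if and only if $h$ can be chosen compact.*

*Proof of Proposition 3.4.* We argue as in [14, Proposition 3.14]. On $\Lambda_j=\Omega_j\setminus\Omega_{j-1}$, where $\Omega_0=\emptyset$, de la Vallée Poussin's theorem gives a superlinear $\psi_j\ge0$ with $\sup_n\int_{\Lambda_j}\psi_j(\|x_n\|)\,d\mu\le2^{-j}$. Take $h=\psi_j(\|\cdot\|)$ on $\Lambda_j$, and $h=\|\cdot\|^2$ on the remaining negligible set. If the sequence is Nagumo tight, adding its Nagumo integrand makes $h$ compact.

Conversely, let $h$ be compact and fix $\omega$. Let $e=\sum\lambda_ie_i$ be a convex combination with $\sum\lambda_ih(\omega,e_i)\le s$. The terms with $h(\omega,e_i)>t$ have a sum of norm at most $(s+a_j(\omega)s/t)/j$, which is small when $j$ and then $t$ are large. By Krein's theorem, each sublevel set of $h^{**}(\omega,\cdot)$ is thus uniformly approximable by weakly compact sets. Being weakly closed, it is weakly compact by Grothendieck's lemma. Since $h^{**}\ge j\|\cdot\|-a_j$ for all $j$, this remains true after subtracting a linear form. Hence $h^{**}\le h$ is a Nagumo integrand. $\Box$

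**Proposition 3.5.** *For every gauge $h$ there are a measurable $\beta:\Omega\to(0,1]$ and constants $t_j$ such that*
$$j\beta(\omega)\|e\|\le h(\omega,e)+t_j\qquad(j\in\mathbb N).\tag{3}$$
*In $X=L_1(\Omega,E,\beta\mu)$, the sets $K_r=\{y:I_h(y)\le r\}$ are uniformly integrable, and they are weakly precompact if $h$ is precompact. Weak convergence in $X$ implies Biting convergence.*

*Proof of Proposition 3.5.* Choose $t_j\ge1$ with $\mu(a_j>t_j)<2^{-j}$. By the Borel–Cantelli lemma, $\beta=(1+\sup_ja_j/t_j)^{-1}$ is positive almost everywhere, and it satisfies (3). For $y\in K_r$ and $A\in\mathbb T$,
$$\int_A\|y\|\beta\,d\mu\le\frac{r+t_j\mu(A)}{j}.$$
This gives uniform integrability. It also shows that $y1_{\{h(y)\le s\}}\to y$ in $X$ as $s\to\infty$, uniformly on $K_r$. If $h$ is precompact, these truncations form a weakly precompact set for each $s$, by Theorem 2.2. A diagonal extraction gives the same property for $K_r$. For the last assertion use the covering $\{\beta\ge1/j\}$. $\Box$

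We represent $X^*$ by the weak star measurable functions $x^*$ with $\|x^*\|/\beta$ bounded, acting by $y\mapsto\int\langle x^*,y\rangle\,d\mu$.

## 4 Mean minorants and polarity

In this section we fix a gauge $h$, an integer $k\ge1$, and measurable integrands $g_n\ge h/k-k$. We set
$$m_n=\inf_eg_n(\cdot,e),\qquad d_n(x^*)=-g_n^*(x^*)=\inf_e\{g_n(\cdot,e)-\langle x^*,e\rangle\}.$$
Let $\|x^*\|\le C\beta$. By (3), for each $\varepsilon>0$ there is a constant $C_\varepsilon\ge0$, independent of $n$ and of such $x^*$, with
$$|\langle x^*,e\rangle|\le\varepsilon g_n(\cdot,e)+C_\varepsilon,\quad\text{and hence}\quad-C_1\le d_n(x^*)\le(1+\varepsilon)m_n+C_\varepsilon.\tag{4}$$

**Definition 4.1.** Let $x^*\in L_\infty(\Omega,E^*_{\sigma^*})$ and $c\in L_\infty(\Omega,\mathbb R)$. The affine integrand $\langle x^*,\cdot\rangle+c$ is a *mean minorant* of $(g_n)_{n\in M}$ if the $d_n(x^*)$, $n\in\mathbb N$, are bounded below by a common constant and, for some $t\in\mathbb N$,
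$$\int_Ac\,d\mu\le\liminf_{n\in M}\int_A\min(t,d_n(x^*))\,d\mu\qquad\text{for all }A\in\mathbb T.\tag{5}$$

**Proposition 4.2.** *(a) There is a sequence of mean minorants whose supremum $G_M$ majorizes all mean minorants. One has $G_M\ge-k$, and $G_M-\beta\|\cdot\|$ is bounded below by a constant.*

*(b) If $M'\setminus M$ is finite, then $G_M\le G_{M'}$.*

*(c) Every $M$ contains an infinite $M_0$ such that $G_{M'}=G_{M_0}$ for all $M'\subset M_0$.*

*Proof of Proposition 4.2.* Let $(U_i)_i$ be a countable base of $E$. For a measurable integrand $G$ which is lower semicontinuous in $e$, set
$$\Theta(G)=\sum_i2^{-i}\int\arctan\Big(\inf_{e\in U_i}G(\cdot,e)\Big)d\mu.$$
The map $\Theta$ is nondecreasing. Since $G(\omega,e)=\sup_{U_i\ni e}\inf_{U_i}G(\omega,\cdot)$, the relations $G\le G'$ and $\Theta(G)=\Theta(G')$ imply $G=G'$.

The constant $-k$ is a mean minorant. The countable suprema of mean minorants form a family closed under countable suprema, so $\Theta$ attains its maximum on it. A maximizer majorizes every mean minorant. By (4), $\beta\langle e^*,\cdot\rangle-C_1$ is a mean minorant for each $e^*$ in a countable norming subset of $B^*$. This proves (a). Assertion (b) follows from (5).

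For (c), let $M_1=M$ and choose $M_{j+1}\subset M_j$ with $\Theta(G_{M_{j+1}})\ge\sup_{M'\subset M_j}\Theta(G_{M'})-1/j$. Take an infinite $M_0\subset M$ such that every $M_0\setminus M_j$ is finite. For $M'\subset M_0$ and every $j$, (b) gives
$$\Theta(G_{M_0})\le\Theta(G_{M'})=\Theta(G_{M'\cap M_j})\le\Theta(G_{M_{j+1}})+1/j\le\Theta(G_{M_0})+1/j.\quad\Box$$

The next two propositions show how to compute $G_M$.

**Proposition 4.3.** $\ (\limsup_{n\in M}g_n^*)^*\le G_M\le(\liminf_{n\in M}g_n^*)^*$.

*Proof of Proposition 4.3.* For a mean minorant, (5) and the reverse Fatou lemma give $c\le-\liminf_{n\in M}g_n^*(x^*)$ almost everywhere. This yields the second inequality.

Suppose that the first inequality fails. By Theorem 2.1 there are $R\in\mathbb N$, a non-negligible set $B$, and a measurable map $(y,x^*,c):B\to E\times RB^*\times[-R,R]$ such that, on $B$,
$$c\le\liminf_{n\in M}d_n(x^*),\qquad\langle x^*,y\rangle+c>G_M(y).$$
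We may assume $\inf_B\beta>0$. Set $x^*=0$ and $c=-k$ outside $B$. By (4) and Fatou's lemma, $\langle x^*,\cdot\rangle+c$ is a mean minorant, with $t=R$. This contradicts Proposition 4.2(a). $\Box$

**Proposition 4.4.** *Suppose that $E^*$ is separable (respectively that $h$ is compact). Let $D_1$ be a countable subset of $B^*$ which is dense for the norm (respectively the Mackey) topology, and let $D=\bigcup_{R\in\mathbb N}RD_1$. Suppose that, for all $t\in\mathbb N$ and $e^*\in D$, the sequence $(\min(t,d_n(e^*)))_{n\in M}$ converges weakly on each set $\{\beta\ge1/j\}$ to a function $b_{t,e^*}$. Then, for all $M'\subset M$,*
$$G_{M'}(\omega,e)=\sup\{\langle e^*,e\rangle+b_{t,e^*}(\omega):\ t\in\mathbb N,\ e^*\in D\}.$$

By (4), the convergence hypothesis always holds after an extraction. In the Mackey case, the rational convex hull of a countable weak star dense subset of $B^*$ can serve as $D_1$.

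*Proof of Proposition 4.4.* The integrand equal to $\langle e^*,\cdot\rangle+b_{t,e^*}$ on $\{\beta\ge1/j\}$, and to $-k$ elsewhere, is a mean minorant. This gives one inequality.

Conversely, let $\langle x^*,\cdot\rangle+c$ be a mean minorant along $M'$, with $t$ as in (5) and $\|x^*\|\le R\in\mathbb N$. The set
$$K(\omega)=\{0\}\cup\{e:h(\omega,e)/k-k-R\|e\|<t\}$$
is bounded, and relatively weakly compact if $h$ is compact. For slopes of norm at most $R$, the points outside $K(\omega)$ do not affect $\min(t,d_n)$. Hence, for $e^*\in RD_1$,
$$\min(t,d_n(x^*))\le\min(t,d_n(e^*))+\rho_{e^*},\qquad\rho_{e^*}(\omega)=\sup_{e\in K(\omega)}|\langle x^*(\omega)-e^*,e\rangle|.$$
So, almost everywhere, $c\le b_{t,e^*}+\rho_{e^*}$ for all $e^*\in RD_1$. Given such an $\omega$ and any $e$, approximate $x^*(\omega)$ by elements of $RD_1$ uniformly on $K(\omega)\cup\{e\}$. $\Box$

For a sequence $w=(w_n)_n$ of measurable functions, we measure concentration by
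$$\eta_M(w)=\lim_{t\to\infty}\limsup_{n\in M}\int(w_n-t)^+d\mu\ \in[0,\infty].$$

**Proposition 4.5.** *Suppose that $\mu$ is atomless, $h$ is precompact, and $G_{M'}=G_M$ for all $M'\subset M$. Let $x$ be measurable, with $I_{G_M}(x)+\eta_M(m)<r<\infty$. Then there are $M'\subset M$ and a sequence $(y_n)_{n\in M'}$ converging weakly to $x$ in $X$ such that $I_{g_n}(y_n)<r$.*

*Proof of Proposition 4.5.* By Proposition 4.2(a), $x\in X$ and $\Lambda:=r+k>0$. The set
$$S=\{(y,1/n):\ n\in M,\ I_{g_n}(y)<r\}\subset K_{k\Lambda}\times[0,1]$$
is weakly precompact in $X\times\mathbb R$, by Proposition 3.5. By Theorem 2.3 it is enough to show that $(x,0)$ lies in its weak closure.

Suppose it does not. After deleting finitely many elements of $M$, we find a continuous linear $T:X\to\mathbb R^d$ such that $|T(y-x)|\ge1$ whenever $n\in M$ and $I_{g_n}(y)<r$. Since $\eta_M(m)<\infty$, we may also assume $\sup_{n\in M}\int m_n\,d\mu<\infty$. For $n\in M$ let
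$$Z_n=\{(T(y-x),\rho):\ y\in X,\ \rho\in\mathbb R,\ I_{g_n}(y)-r\le\rho\}.$$
This set is nonempty by Theorem 2.1. It is convex by Lyapunov's theorem, because $T$ and $I_{g_n}$ are integrals and two functions $y,y'$ can be glued into $y1_A+y'1_{A^c}$.

If $(\xi,\rho)\in Z_n$ and $\rho<0$, then $|\xi|\ge1$ and $\rho\ge-\Lambda$. So $Z_n$ does not meet the open convex cone $\{\rho+\Lambda|\xi|<0\}$. Hence some nonzero linear form $\theta\rho-\lambda_n\cdot\xi$ is nonnegative on $Z_n$ and nonpositive on the cone. The second property forces $|\lambda_n|\le\theta\Lambda$, so we may take $\theta=1$. Thus
$$I_{g_n}(y)\ge r+\lambda_n\cdot T(y-x)\quad(y\in X),\qquad|\lambda_n|\le\Lambda.\tag{6}$$

Along some $M'\subset M$ we have $\lambda_n\to\lambda$. Let $x^*=T^*\lambda\in X^*$ and $d_n=d_n(x^*)$. Choose measurable $y_n$ with $g_n(y_n)-\langle x^*,y_n\rangle\le d_n+1/n$. By (4) with $\varepsilon=1/2$, the numbers $I_{g_n}(y_n)$ are bounded, so $(y_n)$ is bounded in $X$. Applying (6) to $y_n$ gives
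$$\liminf_{n\in M'}\int d_n\,d\mu\ge r-\lambda\cdot Tx.\tag{7}$$

Shrinking $M'$, we may assume that, for each $t\in\mathbb N$, the uniformly bounded functions $\min(t,d_n)$ converge weakly in $L_1$ to some $c_t\in L_\infty$. Then $\langle x^*,\cdot\rangle+c_t$ is a mean minorant along $M'$. Since $G_{M'}=G_M$, we obtain $\lambda\cdot Tx+\int c_t\,d\mu\le I_{G_M}(x)$. Together with (7), this gives
$$r\le I_{G_M}(x)+\limsup_{n\in M'}\int(d_n-t)^+d\mu.$$
Let $t\to\infty$ and use (4). We get $r\le I_{G_M}(x)+(1+\varepsilon)\eta_M(m)$ for every $\varepsilon>0$, which is a contradiction. $\Box$

## 5 Convergence results

Let $(f_n)_n$ be any sequence of measurable $\overline{\mathbb R}$-valued integrands, let $f(\omega,\cdot)=seq\,\sigma\text{-}li_e\,f_n(\omega,\cdot)$, and let $h$ be a gauge. Denote by $F_M^k$ the integrand $G_M$ associated with the sequence
$$g_n^k=\max(f_n,-k)+h/k.$$
The $F_M^k$ are convex and decrease with $k$. Set
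$$F_M=\inf_kF_M^k,\qquad J_M(x)=\inf_kI_{F_M^k}(x).$$
Then $J_M(x)\ge I_{F_M}(x)$, with equality by monotone convergence when $J_M(x)<\infty$. The concentration constants are
$$\kappa_M^+=\inf_k\eta_M(p^k),\quad\text{where }p_n^k=\inf_e\,(f_n^++h/k)(\cdot,e),$$
$$\kappa_M^-=\sup_k\eta_M(q^k),\quad\text{where }q_n^k=\sup_{e:\,h(\cdot,e)<\infty}(f_n^--h/k)(\cdot,e).$$
The quantity to be computed is
$$\Gamma_M^h(x)=\inf\Big\{\liminf_{n\in M}I_{f_n}(x_n):\ (x_n)_{n\in M}\text{ is }h\text{-bounded and converges to }x\text{ in the Biting sense}\Big\}.$$
A sequence indexed by $M'\subset M$ extends to $M$ by repetition of its terms, so $\Gamma_M^h\le\Gamma_{M'}^h$.

**Definition 5.1.** The set $M$ is *stable* if $F_{M'}^k=F_M^k$ for all $k$ and all $M'\subset M$, and if $\int(p_n^k-t)^+d\mu$ and $\int(q_n^k-t)^+d\mu$ converge in $[0,\infty]$ along $M$ for all $k,t\in\mathbb N$.

**Theorem 5.2.** *Let $E$ be a separable Banach space.*

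*(a) Every $h$-bounded sequence which converges to $x$ in the Biting sense and has the boundedness property satisfies*
$$\liminf_nI_{f_n}(x_n)\ge J_{\mathbb N}(x)-\delta^+((-f_n(x_n))_n).$$
*If $h$ is compact, then $F_{\mathbb N}\ge f^{**}$, and so $J_{\mathbb N}\ge I_{f^{**}}$.*

*(b) Every infinite subset of $\mathbb N$ contains a stable set, and $\Gamma_{\mathbb N}^h=\inf_{M\text{ stable}}\Gamma_M^h$.*

*(c) If $\mu$ is atomless, $h$ is precompact and $M$ is stable, then for every measurable $x$*
$$\Gamma_M^h(x)=\big(J_M(x)+\kappa_M^+\big)-\kappa_M^-,\tag{8}$$
*unless $J_M(x)+\kappa_M^+$ and $\kappa_M^-$ are both $+\infty$.*

**Remark 5.3.** By Proposition 3.4, (a) applies to every Biting convergent sequence with the boundedness property, and it contains (1). By the same proposition, the infimum of $\Gamma_{\mathbb N}^h(x)$ over compact gauges is the infimum of $\liminf_nI_{f_n}(x_n)$ over all Nagumo tight sequences converging to $x$ in the Biting sense. Thus (b) and (c) give the best possible bound for these sequences. If $E$ does not contain $\ell_1$, all gauges are allowed in (c), and no tightness remains. The gauges $\psi(\|\cdot\|)$ then give the weak sequential lower epi-limit on $L_1(\Omega,E)$.

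The first consequence is a pointwise bound without tightness. Set
$$f^\sharp(\omega,e^*)=\sup_{R>0}\ \limsup_n\ \sup_{\|e\|\le R}\{\langle e^*,e\rangle-f_n(\omega,e)\}.$$
When $E$ is reflexive, $f^\sharp=f^*$.

**Corollary 5.4.** *Every sequence which converges to $x$ in the Biting sense and has the boundedness property satisfies (1) with $(f^\sharp)^*$ in place of $f^{**}$.*

The sequence $(f_n)_n$ satisfies *Ioffe's criterion* at $x\in L_p(\Omega,E)$ if $(f_n^-(x_n))_{n\in M}$ is eventually uniformly integrable whenever $(x_n)_{n\in M}$ converges weakly to $x$ and $\sup_{n\in M}I_{f_n}(x_n)<\infty$ [14, Definition 6.6].

**Corollary 5.5.** *Let $\mu$ be atomless, $1<p<\infty$ and $h=\|\cdot\|^p$. Then $\Gamma_{\mathbb N}^h=seq\,\sigma\text{-}li_e\,I_{f_n}$ on $L_p(\Omega,E)$, and the following assertions are equivalent:*

*(a) $E$ does not contain $\ell_1$.*

*(b) Formula (8) holds, outside the excluded case, for all $(f_n)_n$, all stable $M$ and all $x$.*

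*(c) Whenever $(f_n)_n$ satisfies Ioffe's criterion at $x\in L_p(\Omega,E)$,*
$$seq\,\sigma\text{-}li_e\,I_{f_n}(x)=\inf_{M\text{ stable}}\big(J_M(x)+\kappa_M^+\big).$$

*Proof of Theorem 5.2.* The proof rests on three intermediate results.

**Proposition 5.6.** *In the situation of Lemma 3.2, suppose that $(x_n)_{n\in M}$ is $h$-bounded. Then $J_M(x)\le\int u\,d\mu$. If $M$ is stable, then $\kappa_M^+<\infty$ and $\gamma\ge\kappa_M^+-\kappa_M^-$. If in addition $(u_n^-)_{n\in M}$ is eventually uniformly integrable, then $\gamma\ge\kappa_M^+$.*

*Proof of Proposition 5.6.* Let $v_n=h(x_n)$ and $C=\sup_n\int v_n\,d\mu$. Shrinking $M'$ and the $\Omega_j$ does not affect (2). So, by the Biting Lemma and the Dunford–Pettis theorem, we may assume that $v_n$ and each $\max(u_n,-k)$ converge weakly on every $\Omega_j$, along $M'$, to integrable functions $v$ and $u^k$. Uniform integrability on $\Omega_j$ gives
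$$0\le\int_{\Omega_j}(u^k-u)\,d\mu\le\sup_{n\in M'}\int_{\Omega_j}(u_n^--k)^+d\mu\longrightarrow0\quad(k\to\infty).$$
Hence $u^k$ decreases to $u$.

Let $\langle x^*,\cdot\rangle+c$ be a mean minorant of $(g_n^k)_{n\in M}$. We have
$$\min(t,d_n(x^*))\le\max(u_n,-k)+v_n/k-\langle x^*,x_n\rangle.$$
Integrate over any measurable $A\subset\Omega_j$ and use (5). This gives $\langle x^*,x\rangle+c\le u^k+v/k$ almost everywhere. So $F_M^k(x)\le u^k+v/k$, and $J_M(x)\le\int u\,d\mu$.

Now let $M$ be stable. From $p_n^k\le u_n^++v_n/k$ we get
$$\int(p_n^k-t)^+d\mu\le\int_{\Omega_j}(u_n^+-t)^+d\mu+\int_{\Omega_j^c}u_n^+\,d\mu+\frac Ck.$$
Letting $n$, $t$ and $k$ tend to infinity in this order gives
$$\kappa_M^+\le\liminf_{n\in M'}\int_{\Omega_j^c}u_n^+\,d\mu<\infty\qquad\text{for every }j.$$
From $u_n^-\le q_n^k+v_n/k$ we get
$$\int_{\Omega_j^c}u_n^-\,d\mu\le t\mu(\Omega_j^c)+\int(q_n^k-t)^+d\mu+\frac Ck.$$
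Letting $n$, $j$, $t$ and $k$ tend to infinity in this order gives
$$\lim_j\limsup_{n\in M'}\int_{\Omega_j^c}u_n^-\,d\mu\le\kappa_M^-.$$
The left side is $0$ if $(u_n^-)$ is eventually uniformly integrable. Both estimates of $\gamma$ now follow from (2). $\Box$

**Lemma 5.7.** *One has $F_{\mathbb N}\ge(f^\sharp)^*$. If $h$ is compact, then $F_{\mathbb N}\ge f^{**}$.*

*Proof of Lemma 5.7.* Fix $k$, $\omega$, $e^*$ and a real $s<\limsup_n(g_n^k)^*(\omega,e^*)$. Along some $M$ there are points $e_n$ with $g_n^k(\omega,e_n)<\langle e^*,e_n\rangle-s$. Since $h$ is superlinear, both $\|e_n\|$ and $h(\omega,e_n)$ are bounded. As $f_n\le g_n^k$, it follows that $f^\sharp(\omega,e^*)\ge s$.

If $h$ is compact, a subsequence of $(e_n)$ converges weakly to some $e$. Then $f(\omega,e)\le\langle e^*,e\rangle-s$, so $f^*(\omega,e^*)\ge s$. Thus $\limsup_n(g_n^k)^*$ is at most $f^\sharp$ in general, and at most $f^*$ in the compact case. Proposition 4.3 concludes. $\Box$

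**Proposition 5.8.** *Suppose that $\mu$ is atomless, $h$ is precompact, $M$ is stable, and $J_M(x)+\kappa_M^+<r<\infty$. Then $\Gamma_M^h(x)\le r-\kappa_M^-$.*

*Proof of Proposition 5.8.* Both $I_{F_M^k}(x)$ and $\eta_M(p^k)$ decrease with $k$, so their sum is less than $r$ for some $k$. Moreover $\inf_eg_n^k(\cdot,e)\le p_n^k$. Proposition 4.5 therefore gives $(y_n)_{n\in M'}$ converging weakly to $x$ in $X$, with $I_{g_n^k}(y_n)<r$. This sequence is $h$-bounded and Biting convergent, so $\Gamma_M^h(x)\le r$.

It remains to gain any amount $s$ with $0<s<\kappa_M^-$. Choose $l$ with $\eta_M(q^l)>s$. By stability there are positive integers $\tau_n\to\infty$ such that $\int(q_n^l-\tau_n)^+d\mu>s$ for all large $n\in M'$. On $D_n=\{q_n^l>\tau_n\}$, monotone convergence provides a finite measurable $\rho_n$ with $\tau_n\le\rho_n<q_n^l$ and $\int_{D_n}\rho_n\,d\mu>s$. Theorem 2.1 gives a measurable $z_n$ on $D_n$ such that $h(z_n)<\infty$ and
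$$f_n^-(z_n)\ge\varphi_n:=\rho_n+h(z_n)/l.$$
Since $\varphi_n$ is finite and $\mu$ is atomless, there is $B_n\subset D_n$ with $\int_{B_n}\varphi_n\,d\mu=s$. Then $\mu(B_n)\le s/\tau_n\to0$ and $\int_{B_n}h(z_n)\,d\mu\le ls$.

The sequence $x_n=z_n1_{B_n}+y_n1_{B_n^c}$ is $h$-bounded. By Proposition 3.5, $x_n-y_n\to0$ in $X$, so $x_n\to x$ in the Biting sense. Finally $f_n(x_n)\le g_n^k(y_n)1_{B_n^c}-\varphi_n1_{B_n}$, whence
$$I_{f_n}(x_n)\le r+k\mu(B_n)-s.$$
Therefore $\Gamma_M^h(x)\le r-s$. $\Box$

*End of the proof of Theorem 5.2.* Assertion (a) follows from Lemma 3.2, Proposition 5.6 and Lemma 5.7.

The existence of stable subsets follows from Proposition 4.2(b), (c) and a diagonal extraction. Any lower limit $\liminf_nI_{f_n}(x_n)$ is a limit along some infinite set, hence along a stable one. This proves (b).

In (8), the inequality $\le$ is Proposition 5.8. The reverse inequality is trivial if $\kappa_M^-=\infty$. If $\kappa_M^-<\infty$, every $h$-bounded sequence $(x_n)_{n\in M}$ has the boundedness property, since $f_n^-(x_n)\le q_n^1+h(x_n)$. The reverse inequality then follows from (2) and Proposition 5.6. $\Box$

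Corollary 5.4 follows from Theorem 5.2(a), Proposition 3.4 and Lemma 5.7.

*Proof of Corollary 5.5.* For any increasing covering $(\Omega_j)_j$, the bounded functions vanishing outside some $\Omega_j$ are dense in $L_{p'}(\Omega,E^*_{\sigma^*})$. Hence weak and Biting convergence to $x\in L_p(\Omega,E)$ agree for $h$-bounded sequences. This proves the first assertion.

Under (a) the gauge is precompact, so (b) holds. For (c), Proposition 5.8 gives the inequality $\le$. Conversely, let $x_n\to x$ weakly with $\ell=\liminf_nI_{f_n}(x_n)<\infty$, and take a stable $M$ along which $\ell$ is a limit. Ioffe's criterion and the last part of Proposition 5.6 give $\ell\ge J_M(x)+\kappa_M^+$.

Now let $(e_n)_n$ be any sequence in the unit ball of $E$, and let
$$f_n=\iota_{\{e_n,-e_n\}}.\tag{9}$$
Ioffe's criterion holds, and $\kappa_M^\pm=0$ for all $M$. Since $(g_n^k)^*\ge-1/k$, Proposition 4.3 gives $0\le F_M^k(\cdot,0)\le1/k$. Thus $J_M(0)=0$. If $(e_n)_n$ is equivalent to the basis of $\ell_1$, then so is every sequence $(x_n)_{n\in M}$ in $L_p(\Omega,E)$ with $I_{f_n}(x_n)<\infty$. No such sequence is weakly null, so $\Gamma_M^h(0)=+\infty$ for all $M$. Hence (b) and (c) fail when (a) fails. $\Box$

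## 6 Sequential weak lower semicontinuity, examples

For a single integrand, the formula decides semicontinuity at a given point.

**Corollary 6.1.** *Suppose that $\mu$ is atomless, $E$ does not contain $\ell_1$, and $1<p<\infty$. Let $g$ be a measurable integrand, and let $x\in L_p(\Omega,E)$ be such that $g(x)$ is integrable. Set*
$$\hat g=\inf_k\big(\max(g,-k)+\|\cdot\|^p/k\big)^{**}.$$
*Then $I_g$ is sequentially weakly lower semicontinuous at $x$ if and only if both of the following hold:*

*(i) for every $\varepsilon>0$ there is $a\in L_1$ with $g\ge-\varepsilon\|\cdot\|^p-a$;*

*(ii) $\hat g(x)=g(x)$ almost everywhere.*

*More precisely, $seq\,\sigma\text{-}li_e\,I_g(x)$ equals $I_{\hat g}(x)$ if (i) holds, and $-\infty$ otherwise.*

*Proof of Corollary 6.1.* Take $f_n=g$ and $h=\|\cdot\|^p$. By Proposition 4.3, $\mathbb N$ is stable and $F_{\mathbb N}=\hat g\le g$. Since $g(x)$ and $\|x\|^p$ are integrable, $J_{\mathbb N}(x)=I_{\hat g}(x)<\infty$ and $\kappa_{\mathbb N}^+=0$. The constant $\kappa_{\mathbb N}^-$ is $0$ if (i) holds, and $+\infty$ otherwise. Apply (8). $\Box$

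In the following examples $\Omega=(0,1)$ and $h=\|\cdot\|^2$.

**Example 6.2** (a variant of [14, Example 7.4]). On $\mathbb R^2$, let $g(s,t)=-\min(1,t|s|)$ for $t\ge0$, and $g(s,t)=+\infty$ for $t<0$. Then $g^{**}(0,0)=-1$, so at $x=0$ inequality (1) gives only the bound $-1$. But $g(s,t)+(s^2+t^2)/k\ge-\sqrt k\,t$, so $\hat g(0,0)=0$. The exact value is $0$, and $I_g$ is sequentially weakly lower semicontinuous at $0$.

**Example 6.3.** Let $E=\mathbb R$ and $f_n(\omega,e)=(2+r_n(\omega))e^2$, where the $r_n$ are the Rademacher functions. Then $f^{**}=e^2$. Proposition 4.4 shows that $\mathbb N$ is stable and recovers the classical harmonic mean, $F_{\mathbb N}=\frac32e^2$.

**Example 6.4** (compare [4, Proposition 4.1]). Let $E$ be nonreflexive and not contain $\ell_1$, for instance $E=c_0$. In (9), choose $(e_n)_n$ without a weakly convergent subsequence. Then $f^{**}\equiv+\infty$, whereas Corollary 5.5 gives $seq\,\sigma\text{-}li_e\,I_{f_n}(0)=0$. So (1) fails without tightness, while (8) gives the correct value.

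**Example 6.5.** Let $f_n=n$ on $(0,\frac12)$ and $f_n=2c-n$ on $[\frac12,1)$. Then $I_{f_n}\equiv c$, although $F_M^k$ and $\kappa_M^\pm=+\infty$ do not depend on $c$. No convention can therefore cover the case excluded from (8).

## 7 More on tightness

We now keep the right side of (1) and ask which sequences satisfy it. Here $\mu$ need not be atomless.

**Definition 7.1.** A sequence $(x_n)_n$ has the *cluster property* if the following holds. For all measurable sets $A_n$ with $\limsup_n\mu(A_n)>0$, there are a non-negligible $B\in\mathbb T$ and a measurable $w:B\to E$ such that each $w(\omega)$ is the weak limit of a subsequence of $(x_n(\omega))_{\{n:\,\omega\in A_n\}}$.

Nagumo tight sequences have this property. Indeed, for $s$ large, the sets $A_n'=A_n\cap\{h(x_n)\le s\}$ satisfy $\limsup_n\mu(A_n')>0$. On $B=\limsup_nA_n'$, the sequence $(x_n(\omega))_{\{n:\,\omega\in A_n'\}}$ is relatively weakly compact. Its weak subsequential limits are therefore its cluster points for the norm $\sum_i2^{-i}|\langle e_i^*,\cdot\rangle|$, where $(e_i^*)_i\subset B^*$ separates points. Theorem 2.1 then gives $w$.

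The integrand $f$ is not assumed measurable in (1), so the next statement uses a measurable majorant. Assertion (b) always implies (1), and it is the same as (1) when $f$ is measurable.

**Theorem 7.2.** *Let $(x_n)_n$ converge to $x$ in the Biting sense. The following assertions are equivalent:*

*(a) $(x_n)_n$ has the cluster property.*

*(b) For every sequence $(f_n)_n$ of measurable integrands for which $(x_n)_n$ has the boundedness property, there is a measurable integrand $\tilde f\ge f$ such that*
$$\liminf_nI_{f_n}(x_n)\ge I_{\tilde f^{**}}(x)-\delta^+((-f_n(x_n))_n).$$

*Proof of Theorem 7.2.* Assume (b), and let $\limsup_n\mu(A_n)>0$. Set $f_n(\omega,e)=0$ if $\omega\in A_n$ and $e=x_n(\omega)$, and $f_n(\omega,e)=1$ otherwise. The term $\delta^+$ vanishes, so $I_{\tilde f^{**}}(x)<1$. Hence $B=\{\inf_e\tilde f(\cdot,e)<1\}$ is not negligible. Theorem 2.1 gives a measurable $w$ on $B$ with $f(w)\le\tilde f(w)<1$. This is the required map.

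Assume (a). We may suppose $\liminf_nI_{f_n}(x_n)<\infty$, and we use the notation of Lemma 3.2. Set $z_n=(x_n,u_n)$ and $z=(x,u)$, with values in $E\times\mathbb R$ under the sum norm.

The measurable integrands $g\ge f$ form a nonempty family closed under countable infima. For such a $g$, let $C_g(\omega)$ be the closed convex hull of the epigraph of $g(\omega,\cdot)$. Take $(\zeta_i)_i$ dense in $E\times\mathbb R$. By Theorem 2.1 the functions $\operatorname{dist}(\zeta_i,C_g)$ are measurable. Choose $\tilde f$ in the family minimizing
$$\sum_i2^{-i}\int\min(1,\operatorname{dist}(\zeta_i,C_g))\,d\mu,$$
and put $C=C_{\tilde f}$. Comparison with $\min(\tilde f,g)$ shows that $C_g\subset C$ almost everywhere, for every $g$ in the family. It is enough to prove that $z\in C$ almost everywhere. Indeed, this gives $\tilde f^{**}(x)\le u$, and Lemma 3.2 then gives (b).

Suppose the contrary. The Hahn–Banach theorem and Theorem 2.1 provide $\varepsilon>0$, a non-negligible set $B$ contained in some $\Omega_j$, and a weak star measurable $z^*$ with $\|z^*\|\le1$, such that
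$$\langle z^*(\omega),\zeta-z(\omega)\rangle\le-3\varepsilon\qquad(\omega\in B,\ \zeta\in C(\omega)).$$
The functions $\varphi_n=\langle z^*,z_n-z\rangle$, $n\in M'$, are uniformly integrable on $B$, and $\int_B\varphi_n\,d\mu\to0$. So $\limsup_{n\in M'}\mu(B\cap\{\varphi_n>-\varepsilon\})>0$. Since $(u_n)_{n\in M'}$ is bounded in $L_1$, there is a real $s$ such that the sets
$$A_n=B\cap\{\varphi_n>-\varepsilon\}\cap\{s-\varepsilon\le u_n\le s\}\quad(n\in M'),\qquad A_n=\emptyset\quad(n\notin M')$$
satisfy $\limsup_n\mu(A_n)>0$. The cluster property gives a measurable $w$ on a non-negligible $B'\subset B$. On $B'$ we have
$$f(w)\le s,\qquad\langle z^*,(w,s)-z\rangle\ge-2\varepsilon.$$
The integrand equal to $s$ on the graph of $w$, and to $+\infty$ elsewhere, belongs to the family. Hence $(w,s)\in C$ almost everywhere on $B'$, which contradicts the choice of $z^*$. $\Box$

The cluster property is strictly weaker than tightness. The norm below is defined by a family of chains, like the tree norms of [4] and [19].

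**Proposition 7.3.** *There are a separable Banach space $E$ and a weakly null sequence in $L_1((0,1),E)$ which has the cluster property and has no Nagumo tight subsequence.*

*Proof of Proposition 7.3.* Let $Q_n=\{(2i-1)2^{-n}:1\le i\le2^{n-1}\}$ and $Q=\bigcup_nQ_n$. Call $\{q_1>\dots>q_l\}$ a *chain* if $q_i\in Q_{n_i}$ with $n_1<\dots<n_l$. Let $E$ be the completion of the finitely supported functions on $Q$ for the norm
$$\|a\|=\sup_{H\text{ chain}}\ \sum_{q\in H}|a(q)|,$$
and let $(e_q)_q$ be the unit vectors. Take independent random variables $\xi_n$, with $\xi_n$ uniform on $Q_n$, and set $x_n=e_{\xi_n}$.

For $n_1<\dots<n_N$, the norm $\|\sum_ix_{n_i}(\omega)\|$ is the length of the longest decreasing subsequence of $(\xi_{n_i}(\omega))_i$. As $n_1\to\infty$, the probability that $l$ given terms decrease tends to $1/l!$. Hence
$$\limsup_{n_1\to\infty}\Big\|\frac1N\sum_{i=1}^Nx_{n_i}\Big\|_{L_1}\le\frac lN+\frac{2^N}{l!}.$$
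Take $l=\lceil\varepsilon N\rceil$ and $N$ large. Every subsequence then has averages of arbitrarily small norm, so $(x_n)_n$ is weakly null.

Let $\limsup_n\mu(A_n)>0$, and let $P(\omega)$ be the compact set of cluster points of $(\xi_n(\omega))_{\{n:\,\omega\in A_n\}}$. It is Lebesgue null exactly when, for each $\varepsilon>0$, all but finitely many of these terms lie in a finite union $U$ of open rational intervals of total length less than $\varepsilon$. So the set $B$ where $P(\omega)$ has positive measure is measurable.

Suppose that $B$ is negligible. Given $\varepsilon$, partition $B^c$ into countably many measurable sets $B_i$, on each of which one set $U_i$ serves. By independence, the functions $1_{\{\xi_n\in U_i\}}-\mu(\xi_n\in U_i)$ are orthogonal in $n$. Being bounded, they are weakly null in $L_2$. Therefore $\limsup_n\mu(A_n\cap B_i)\le\varepsilon\mu(B_i)$. Summing over $i$ gives $\limsup_n\mu(A_n)\le\varepsilon$ for every $\varepsilon$, a contradiction.

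For $\omega\in B$, the uncountable set $P(\omega)$ has a two-sided accumulation point. So $(\xi_n(\omega))_{\{n:\,\omega\in A_n\}}$ has both an increasing and a decreasing subsequence. Along the first, $(x_n(\omega))$ is isometrically the basis of $c_0$, and is weakly null. This gives the cluster property with $w=0$. Along the second, $(x_n(\omega))$ is isometrically the basis of $\ell_1$.

Finally, suppose that $(x_n)_{n\in M}$ is Nagumo tight with integrand $h$. Take $A_n=\{h(x_n)\le s\}$ for $n\in M$, with $s$ large, and $A_n=\emptyset$ otherwise. We obtain a basis of $\ell_1$ inside a weakly compact set, which is impossible. $\Box$
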